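# Linear loss perturbations explore optimally in smooth nonlinear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that adding a random linear term to the training loss is a minimax optimal way to explore in smooth parametric bandits. No convexity, identifiability or warm-up is needed, and the arm set is arbitrary. The algorithm is the EVILL method of Janz et al. (2024) with two changes: the perturbation is isotropic, and the negative log-likelihood is truncated from below. If mean rewards are Hölder of order $s\in[1,2]$ in a $d$-dimensional parameter, its regret is $\tilde O(\sqrt d\,n^{(d+s)/(d+2s)})$. It does not need to know $s$, and no algorithm has a better exponent. In the same class, Thompson sampling and the original EVILL can have linear regret. We then identify models in which the exponent is free of $d$. For exponential families with affine natural parameters and arbitrary bounded rewards, the original EVILL has regret $\mathrm{poly}(d)\,\tilde O(n^{\max\{1/2,\,1-2/q\}})$, where $q$ counts the directions in which the reward is concave along its level sets. This holds even when the probability of optimism is zero.

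## 1 INTRODUCTION

Suppose that we have code to fit a model and code to plan against a fitted model. Janz et al. (2024) proposed a small change that turns these into an exploration algorithm: add a random linear function of the parameter to the fitting loss, and then plan as usual. Their method, EVILL, builds on perturbed-history exploration (Kveton et al., 2020). They define it for smooth parametric models, analyse it for generalised linear bandits, and leave nonlinear models open.

Their argument has two parts. The loss is nearly quadratic, so the perturbed minimiser resembles a Thompson sample. The reward is monotone in a linear function of the parameter, so this sample is optimistic with constant probability. Both parts fail in a nonlinear model. The parameters that fit the data may form a curved, disconnected or singular set, and the true parameter may be the only optimistic one.

Existing guarantees for perturbation methods avoid these difficulties. Those for neural networks use the regime in which the network is close to its linearisation (Jia et al., 2022; Sun et al., 2025). That of Ishfaq et al. (2021) for general function classes assumes the necessary anti-concentration. The recent analyses of Abeille et al. (2025), Perneczky et al. (2026) and Gopalan (2026) use that the optimal value is convex in the parameter, up to a monotone link.

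Methods that cover general models ask more of the user. They optimise the planner's value over a confidence set (Russo and Van Roy, 2013; Liu et al., 2022), or put that value into the posterior (Zhang, 2022). The profile-likelihood method of Wang (2026) allows arbitrary structure, but its guarantee is for finitely many arms.

We ask whether linear loss perturbations suffice in general. They do, and the reason has nothing to do with approximating a posterior. Our contributions are as follows.

- We give a variant of EVILL that is minimax optimal in the horizon, up to logarithms, over smooth $d$-parameter models (Theorems 1 and 2). To our knowledge, this is the first such guarantee for a method that plans greedily against one perturbed fit.
- We show that Thompson sampling and the original EVILL can have linear regret in this class (Proposition 1).
- For affine natural parameters and non-convex, non-monotone rewards, we bound the regret of the original EVILL with an exponent free of $d$ (Theorem 3). With Gaussian observations, this exponent is exact for every Morse reward function (Corollary 1).

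## 2 PROBLEM SETTING

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $B_2^d$ for the unit ball. Dots denote derivatives. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. The horizon is $n\ge2$. We assume that the maximisers and minimisers below exist, and that they and all suprema are measurable.

**Bandits & regret.** A model consists of an arm set $\mathcal X$, a parameter set $\Theta\subset\mathbb R^d$, densities $p_x(\cdot;\theta)$ on an arbitrary observation space, and mean rewards $f_x(\theta)$. In round $t$, the learner plays $X_t$ and observes $Y_t\sim p_{X_t}(\cdot;\theta_\star)$, where $\theta_\star\in\Theta$ is unknown. The optimal value is $J(\theta)=\max_xf_x(\theta)$, and the *planner* returns a maximising arm $x(\theta)$. We set $x_\star=x(\theta_\star)$ and
$$\Delta_t=J(\theta_\star)-f_{X_t}(\theta_\star),\qquad R(n)=\sum_{t=1}^n\Delta_t .$$
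The setting of Janz et al. is the case in which $p_x$ and $f_x$ depend on $\theta$ through a scalar localisation map $\phi_x(\theta)$.

**Negative log-likelihood.** Let $\ell_t(\theta)=-\sum_{i\le t}\log p_{X_i}(Y_i;\theta)$ and $\mathcal L_t(\theta)=\ell_t(\theta)+\frac\lambda2\|\theta\|^2$. In round $t$, the original EVILL draws $W_t\sim\mathcal N(0,a^2(\lambda I+\hat F))$. Here $\hat F$ is the Fisher information of the past arms at the minimiser of $\mathcal L_{t-1}$. It then plays $x(\theta_t)$, where $\theta_t$ minimises $\mathcal L_{t-1}(\theta)-W_t^\top\theta$ over $\Theta$.

Our main result uses only the following assumption. In it, $h_x$ is the Hellinger distance, given by $h_x(\theta,\theta')^2=\int(\sqrt{p_x(y;\theta)}-\sqrt{p_x(y;\theta')})^2dy$.

**Assumption 1 (Smooth model).** The set $\Theta\subset B_2^d$ is compact. There are $L\ge1$ and $s\in[1,2]$ such that, for all $x\in\mathcal X$ and $\theta,\theta'\in\Theta$:

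1. $f_x(\theta)\in[0,1]$, and there is a vector $g_x(\theta)$ of norm at most $L$ with
$$|f_x(\theta')-f_x(\theta)-g_x(\theta)^\top(\theta'-\theta)|\le L\|\theta'-\theta\|^s;$$
2. $|f_x(\theta)-f_x(\theta')|\le Lh_x(\theta,\theta')$;
3. $\int\sup_{\vartheta\in\Theta:\|\vartheta-\theta\|\le r}p_x(y;\vartheta)\,dy\le1+Lr$ for all $r\in(0,1]$.

The second condition says that playing an arm is informative about its own reward. The third is a Lipschitz condition on the likelihood.

**Example 1 (Neural networks).** Let $f_x(\theta)\in[0,1]$ be the output of a fixed network with weights $\theta$ on a bounded input $x$, observed with standard Gaussian noise. Assumption 1 holds with $s=1$ for ReLU activations and $s=2$ for smooth ones.

**Example 2 (Episodic control).** Let an arm be a policy and an observation be a trajectory, with total reward a $[0,1]$-valued function of the trajectory. Assumption 1 holds with $s=2$ if $\Theta=B_2^d$ and $\int\sup_\theta(\|\nabla_\theta p_x\|+\|\nabla^2_\theta p_x\|)\,dy\le L$ for every $x$. The state need not be observed.

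## 3 THE FLOODED EVILL ALGORITHM

> **Algorithm 1: Flooded EVILL**
>
> **Input:** horizon $n$ and level $\beta>0$. For $t=1,\dots,n$:
>
> 1. Compute $\hat\ell_{t-1}=\min_{\theta\in\Theta}\ell_{t-1}(\theta)$.
> 2. Draw $W_t$ uniformly from $2B_2^d$.
> 3. Compute $\theta_t\in\arg\min_{\theta\in\Theta}\ \max\{\ell_{t-1}(\theta),\,\hat\ell_{t-1}+\beta\}+\frac12\|\theta\|^2-W_t^\top\theta$.
> 4. Play $X_t=x(\theta_t)$ and observe $Y_t$.

Like EVILL, Algorithm 1 uses two fits and one planner call per round. Its ingredients have precedents. Preventing a training loss from falling below a chosen level is the idea behind *flooding* (Ishida et al., 2020). Regularising towards a random point is used in ensemble sampling and randomised priors (Lu and Van Roy, 2017; Osband et al., 2018).

### 3.1 Why do linear perturbations work without convexity?

With high probability, $\theta_\star$ minimises the flooded loss. Comparing the objective in Step 3 at $\theta_t$ and at $\theta_\star$ then gives
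$$\|\theta_t-W_t\|\le\|\theta_\star-W_t\|, \tag{1}$$
whatever the shape of the loss.

Take $s=2$, and let $g$ be the gradient of the optimal arm's reward at $\theta_\star$. Call a round *lucky* if $W_t$ falls within about $\sqrt\varepsilon$ of $\theta_\star+g/\Lambda$, for a large $\Lambda$. This has probability of order $\varepsilon^{d/2}$. In a lucky round, expanding (1) gives
$$J(\theta_t)-J(\theta_\star)\ \ge\ c\Lambda\|\theta_t-\theta_\star\|^2-O(\varepsilon)$$
for a constant $c>0$. The same quadratic gain from projecting an exterior point underlies Dudley's (1974) approximation of convex bodies by polytopes.

Optimism alone would not give the optimal rate. Up to about $\varepsilon^{-2-d/2}$ rounds can be spent on wrongly optimistic models, and the usual analysis divides this number by the probability of optimism. Two further observations remove that division.

First, a lucky model is either close to $\theta_\star$ or overoptimistic by much more than the model's nonlinearity. The lucky rounds therefore behave like a linear bandit, and all but about $\varepsilon^{-2}$ of them play a good arm.

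Second, a pessimistic model underestimates *every* good arm. About $\varepsilon^{-2}$ plays of good arms thus rule out all pessimistic models at once. From then on, every round is nearly optimistic, whether lucky or not.

### 3.2 Relation to Thompson sampling

A posterior weighs a region by its volume, so it can starve a thin region that contains the truth. Honda and Takemura (2014) exhibit a related sensitivity to the prior. The Fisher-scaled perturbation has a different weakness: on a curved set of good fits, it forces the minimiser to a few extreme points. Inequality (1) is unaffected by both.

**Proposition 1.** There are two-armed Gaussian models satisfying Assumption 1 with $s=2$ on which the following algorithms have $\mathbb ER(n)=\Omega(n)$:

1. Thompson sampling, with any prior density bounded above and away from zero, and the likelihood raised to any fixed power in $(0,1]$;
2. the original EVILL, with any fixed $a,\lambda>0$ and no prior observations.

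In both examples one arm has three-dimensional observations (Appendix C). By Theorem 1 below, Algorithm 1 has polylogarithmic regret on them.

## 4 RESULTS FOR SMOOTH MODELS

Our main result follows. It is proved in Appendix A.

**Theorem 1.** Let Assumption 1 hold, let $\beta\ge4d\log(3Ln^2)$, and put $K=4L\sqrt{2(d+1)\log(1+n)}$. For every $\varepsilon\in(0,1]$, Algorithm 1 satisfies
$$\mathbb E\,|\{t\le n:\Delta_t\ge\varepsilon\}|\le1+\beta\,(384K/\varepsilon)^{2+d/s}.$$
Consequently,
$$\mathbb ER(n)\le1+768\,K\,n\,(\beta/n)^{s/(d+2s)}.$$
For the smallest permitted $\beta$, this is $\tilde O\big(L\sqrt d\;n^{(d+s)/(d+2s)}\big)$.

The exponent cannot be improved, even by a learner with unlimited computation and full knowledge of the model (Appendix B).

**Theorem 2.** For all $d$, $n$ and $s\in[1,2]$, there is a model with scalar Gaussian rewards, satisfying Assumption 1 with $L\le C$, on which every algorithm has
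$$\sup_{\theta_\star\in\Theta}\mathbb ER(n)\ge\tfrac1{50}\,n^{(d+s)/(d+2s)}.$$

This is the exponent of Hölder continuum-armed bandits (Kleinberg, 2004; Liu et al., 2021), with the roles of arm and parameter exchanged. Lemma 2 below shows that optimism attains it too. The point of Theorem 1 is that the search for an optimistic model can be replaced by a single random linear term, whose law depends on neither the data nor $s$.

**Remark 1.** The proof uses Step 3 only through the fact that the objective at $\theta_t$ is no larger than at $\theta_\star$. Any optimiser with this property will do.

## 5 RESULTS FOR AFFINE LOCALISATION MAPS

By Theorem 2, an exponent free of $d$ requires structure. We now keep the observation model generalised linear, but allow general rewards, as in composite optimisation (Astudillo and Frazier, 2019).

### 5.1 Exponential families and concave rank

Let $\Theta=\mathbb R^d$ and $\phi_x(\theta)=c_x+\Phi_x\theta\in\mathbb R^k$. With $u=\phi_x(\theta)$, let
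$$p_x(y;\theta)=\exp(u^\top T(y)-\psi(u)),\qquad f_x(\theta)=\mu_x(u).$$
Here $\psi=\infty$ outside the natural parameter space. Write $I=\ddot\psi$ for the Fisher information map, and set
$$u_x=\phi_x(\theta_\star),\qquad F_x=\Phi_x^\top I(u_x)\Phi_x,\qquad H_t=I_d+\sum_{i\le t}F_{X_i}.$$

**Assumption 2.** There are $S,M\ge0$, $L\ge1$ and $s\in[1,2]$ such that the following hold for every $x$, with $\mathcal U_x=\{u:M\|u-u_x\|\le1\}$.

1. $\|\theta_\star\|\le S$, $F_x\preceq I_d$ and $J(\theta_\star)-f_x(\theta_\star)\le1$.
2. $\mathcal U_x$ lies in the interior of the natural parameter space, and on it
$$e^{-M\|u-u_x\|}I(u_x)\preceq I(u)\preceq e^{M\|u-u_x\|}I(u_x).$$
3. For each $u\in\mathcal U_x$ there is a vector $g$ with $|g^\top v|\le L\|v\|_{I(u_x)}$ for all $v$, such that
$$\mu_x(u+v)\ge\mu_x(u)+g^\top v-L\|v\|^s_{I(u_x)}\quad\text{whenever }u+v\in\mathcal U_x.$$

Given the second condition, the third holds with $s=L=2$ whenever the reward is a function $\varrho_x(Y)\in[0,1]$. Indeed, let $b=\psi(u+v)-\psi(u)-\dot\psi(u)^\top v$, so that $0\le b\le\frac e2\|v\|^2_{I(u_x)}$. Then
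$$\mu_x(u+v)=\mathbb E_u\big[\varrho_x\,e^{v^\top(T-\dot\psi(u))-b}\big]\ge\mu_x(u)+v^\top\mathbb E_u[\varrho_x\,(T-\dot\psi(u))]-b,$$
and Cauchy–Schwarz bounds the linear term.

**Definition 1 (Concave rank).** The concave rank of a function $f$ at $\theta$ is the largest $j\ge0$ for which some linear map $A$ on $\mathbb R^j$ satisfies $f(\theta+Ay)<f(\theta)$ for all unit vectors $y$.

Such an $A$ must be injective. The concave rank of $J$ at $\theta_\star$ is at most that of $\mu_{x_\star}$ at $u_{x_\star}$, and hence at most $k$. It is zero for quasi-convex rewards, including those of generalised linear bandits.

### 5.2 Regret guarantees

**Theorem 3.** Let Assumption 2 hold with $S\le\sqrt d$. Let the concave rank of $J$ at $\theta_\star$ be at most $q\in\{1,\dots,d\}$, and put $p=\max\{1,q/s\}$. With the parameters and the $\tau$ prior observations specified in Appendix D, the original EVILL satisfies
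$$\mathbb ER(n)\le\tau+L\cdot\tilde O\big(d^{3/2}\sqrt n+d^3n^{1-1/p}\big).$$
For Gaussian observations with known covariance, $\tau=0$ suffices.

In particular, for every one-parameter family and every bounded reward, the leading term is $\tilde O(d^{3/2}\sqrt n)$. This includes rewards such as the probability of hitting a target interval. There the true parameter may maximise the reward, so that optimism has probability zero. The proof replaces optimism by a Sobolev inequality on random $q$-dimensional spheres. We do not recover the variance factor of Janz et al. and Perneczky et al. for monotone rewards.

For a converse, call an algorithm *planner-only* if it makes at most $n$ planner calls and can inspect or play only the arms returned. Algorithm 1 is planner-only. So are EVILL without a warm-up and Thompson sampling with a prior that does not depend on the arm set.

Call such an algorithm *$B$-bounded* if, whenever the planner always returns the same arm and that arm has $\Phi_x=0$, all its calls have norm at most $B$ with probability at least $3/4$. For $B=\infty$ this is no restriction.

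A *$\mu$-instance* has observations $\mathcal N(\phi_x(\theta_\star),I_k)$, rewards $\mu_x=\mu$, and $\|\Phi_x\|,\|\theta_\star\|\le1$.

**Theorem 4.** Let $\mu$ be continuous, $B\in[1,\infty]$ and $d\ge q\ge1$. Suppose that for some $u_0$, some $c\in(0,1]$ and some $U\in\mathbb R^{k\times q}$ with $\|U\|\le1$,
$$\mu(u_0+Uv)\le\mu(u_0)-c\min\{1,\|v\|^s\}\quad\text{for all }\|v\|\le B+1.$$
Then every $B$-bounded planner-only algorithm has $\mathbb ER(n)\ge\frac c2\,n\,(4n)^{-s/q}$ on some two-armed $\mu$-instance.

Taking $\mu(u)=e^{-\|u\|^2}$ and $q=k=d$ shows that no planner-only algorithm beats $n^{1-2/d}$, even on analytic models.

**Corollary 1.** Let $\mu:\mathbb R^k\to[0,1]$ be $C^\infty$ with bounded gradient and Hessian. Suppose it is Morse, meaning that its critical points are nondegenerate. Let $q$ be the maximum, over $u$, of the number of negative eigenvalues of $\ddot\mu(u)$ restricted to $\dot\mu(u)^\perp$. For fixed $d\ge k$, the worst-case expected regret over $\mu$-instances of EVILL, tuned as in Theorem 3, is
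$$\tilde\Theta(\sqrt n)\ \text{ if }q\le4,\qquad\tilde\Theta(n^{1-2/q})\ \text{ if }q\ge5.$$

For example, let the reward be the probability that all $k$ observed coordinates are positive. The logarithm of this function has a nonzero gradient and a negative definite Hessian, so $q=k-1$. The worst-case regret is therefore $\tilde O(\sqrt n)$ exactly when $k\le5$.

## 6 CONCLUSION

Linear loss perturbations need neither a convex loss nor a Bayesian interpretation. With a flooded loss, they are minimax optimal on a class of smooth models where posterior sampling can fail.

Our guarantees are statistical, and in a nonlinear model the fitting step may itself be hard. We have not run experiments. For models smoother than $s=2$, the best exponent for a single perturbed fit per round remains open. It would also be useful to have one perturbation law that is optimal at every level of curvature, from linear models to those of Theorem 1.

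## References

- M. Abeille, D. Janz and C. Pike-Burke (2025). When and why randomised exploration works (in linear bandits). *ALT*.
- M. Abeille and A. Lazaric (2017). Linear Thompson sampling revisited. *Electronic Journal of Statistics*.
- R. Astudillo and P. Frazier (2019). Bayesian optimization of composite functions. *ICML*.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- V. Guillemin and A. Pollack (1974). *Differential Topology*.
- P. Hajłasz (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis*.
- J. Honda and A. Takemura (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
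- H. Ishfaq et al. (2021). Randomized exploration for reinforcement learning with general value function approximation. *ICML*.
- T. Ishida et al. (2020). Do we need zero training loss after achieving zero training error? *ICML*.
- D. Janz, S. Liu, A. Ayoub and Cs. Szepesvári (2024). Exploration via linearly perturbed loss minimisation. *AISTATS*.
- Y. Jia et al. (2022). Learning neural contextual bandits through perturbed rewards. *ICLR*.
- R. Kleinberg (2004). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
- B. Kveton et al. (2020). Randomized exploration in generalized linear bandits. *AISTATS*.
- T. Lattimore and Cs. Szepesvári (2020). *Bandit Algorithms*.
- Q. Liu, A. Chung, Cs. Szepesvári and C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Y. Liu, Y. Wang and A. Singh (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
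- X. Lu and B. Van Roy (2017). Ensemble sampling. *NeurIPS*.
- I. Osband, J. Aslanides and A. Cassirer (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- T. Perneczky, M. Abeille and D. Janz (2026). Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- J. Sun, W. Wang and P. Xu (2025). Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. arXiv:2510.10730.
- S. van de Geer (2000). *Empirical Processes in M-Estimation*.
- K. Wang (2026). MINTS: minimalist Thompson sampling. arXiv:2606.01655.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.

## A PROOF OF THE REGRET BOUND FOR FLOODED EVILL

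Write $e_i(\theta)=f_{X_i}(\theta)-f_{X_i}(\theta_\star)$ and $J_\star=J(\theta_\star)$. Since $X_t=x(\theta_t)$,
$$e_t(\theta_t)=J(\theta_t)-J_\star+\Delta_t. \tag{2}$$

### A.1 The good event

The first lemma uses a standard likelihood-ratio argument (van de Geer, 2000; Liu et al., 2022).

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $t\le n$, inequality (1) holds and
$$\sum_{i<t}e_i(\theta_t)^2\le3L^2\beta. \tag{3}$$

*Proof.* Let $r=1/(Ln^2)$, and take an $r$-net of $\Theta$, contained in $\Theta$, with at most $(3/r)^d$ points. For a net point $c$, let $\bar p_x$ be the supremum of $p_x(\cdot;\theta)$ over $\theta\in\Theta$ within $r$ of $c$. Let $A_x=\int\sqrt{\bar p_x\,p_x(\cdot;\theta_\star)}$. Since $Ae^{1-A}\le1$, the process
$$\prod_{i\le t}\sqrt{\frac{\bar p_{X_i}(Y_i)}{p_{X_i}(Y_i;\theta_\star)}}\;e^{1-A_{X_i}}$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, all these processes stay below $n(3/r)^d$ with probability at least $1-1/n$. Call this event $\mathcal E$.

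Let $\theta$ be within $r$ of $c$, and write $p=p_x(\cdot;\theta)$. Then $p\le\bar p_x$ and $\int(\bar p_x-p)\le Lr=n^{-2}$. The inequality $\sqrt{\bar p_x}\le\sqrt p+\sqrt{\bar p_x-p}$ and Cauchy–Schwarz give $A_x\le1-\frac12h_x(\theta,\theta_\star)^2+1/n$. Taking logarithms, on $\mathcal E$,
$$\sum_{i\le t}h_{X_i}(\theta,\theta_\star)^2\le\ell_t(\theta)-\ell_t(\theta_\star)+\beta\qquad\text{for all }\theta\in\Theta,\ t\le n. \tag{4}$$
Here we used $2+2\log(n(3/r)^d)\le\beta$.

In particular, $\ell_{t-1}(\theta_\star)\le\hat\ell_{t-1}+\beta$. Completing the square in Step 3 and comparing $\theta_t$ with $\theta_\star$ gives
$$\max\{\ell_{t-1}(\theta_t),\hat\ell_{t-1}+\beta\}+\tfrac12\|\theta_t-W_t\|^2\le\hat\ell_{t-1}+\beta+\tfrac12\|\theta_\star-W_t\|^2 .$$
This implies (1), and also $\ell_{t-1}(\theta_t)\le\ell_{t-1}(\theta_\star)+\beta+9/2$. Since $\beta\ge5$, (4) and Assumption 1(2) give (3). ∎

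### A.2 Counting overestimates locally

**Lemma 2.** On $\mathcal E$, for every $c\in\Theta$ and $\eta>0$, at most $4K^2\beta/\eta^2$ rounds satisfy both
$$K\|\theta_t-c\|^s\le\eta\qquad\text{and}\qquad e_t(\theta_t)\ge\eta .$$

*Proof.* Let $\mathcal T$ be the set of these rounds and $N=|\mathcal T|$. In $\mathbb R^{d+1}$, define
$$a_i=(e_i(c),g_{X_i}(c)),\qquad z_t=(1,\theta_t-c),\qquad V_t=2L^2I_{d+1}+\sum_{i\in\mathcal T,\,i<t}a_ia_i^\top .$$
Then $\|a_i\|^2\le2L^2$ and $\|z_t\|^2\le5$. For $t\in\mathcal T$ and any $i$, Assumption 1(1) gives $|e_i(\theta_t)-a_i^\top z_t|\le L\eta/K$. Hence $a_t^\top z_t\ge\eta/2$ and, by (3),
$$\|z_t\|_{V_t}^2\le10L^2+6L^2\beta+2N(L\eta/K)^2\le8L^2\beta+2N(L\eta/K)^2 .$$

Each round in $\mathcal T$ multiplies $\det V_t$ by $1+\|a_t\|^2_{V_t^{-1}}$, and $\|a_t\|_{V_t^{-1}}\le1$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$\sum_{t\in\mathcal T}\|a_t\|^2_{V_t^{-1}}\le2(d+1)\log(1+n)=\frac{K^2}{16L^2}.$$
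Summing the inequality $\eta^2/4\le\|a_t\|^2_{V_t^{-1}}\|z_t\|^2_{V_t}$ over $\mathcal T$ gives $N\eta^2/4\le K^2\beta/2+N\eta^2/8$, which proves the claim. ∎

### A.3 Lucky rounds

Fix $\varepsilon\in(0,1]$ and set
$$\rho=(\varepsilon/K)^{1/s}\le1,\qquad\Lambda=12\varepsilon/\rho^2,\qquad g=g_{x_\star}(\theta_\star),\qquad Q=K^2\beta/\varepsilon^2 .$$
Call round $t$ *lucky* if $\|W_t-\theta_\star-g/\Lambda\|\le\rho/4$. Since $\|g\|/\Lambda\le L\rho^{2-s}/(12K)\le1/12$, this ball lies inside $2B_2^d$. Rounds are therefore lucky independently, each with probability $(\rho/8)^d$.

**Lemma 3.** On $\mathcal E$, at most $4Q/3$ lucky rounds have $\Delta_t\ge4\varepsilon$.

*Proof.* In a lucky round, let $v=\theta_t-\theta_\star$ and $m=\|v\|/\rho$. Expanding (1),
$$\|v\|^2\le2v^\top(W_t-\theta_\star)\le\frac{2g^\top v}\Lambda+\frac{\rho\|v\|}2\le\frac{2g^\top v}\Lambda+\frac{\|v\|^2}2+\frac{\rho^2}8 .$$
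Thus $g^\top v\ge3\varepsilon m^2-\varepsilon$. Also, $L\|v\|^s\le K\|v\|^s=\varepsilon m^s\le\varepsilon(1+m^2)$. Therefore
$$J(\theta_t)-J_\star\ge f_{x_\star}(\theta_t)-f_{x_\star}(\theta_\star)\ge g^\top v-L\|v\|^s\ge2\varepsilon(1+m^2)-4\varepsilon .$$

If $\Delta_t\ge4\varepsilon$, then (2) gives $e_t(\theta_t)\ge2\max\{\varepsilon,K\|v\|^s\}$. Choose $j\ge1$ such that $e_t(\theta_t)\in[\eta,2\eta)$ for $\eta=2^j\varepsilon$. Then $K\|v\|^s\le\eta$, so Lemma 2 with $c=\theta_\star$ counts this round. The total is at most $\sum_{j\ge1}4Q\,4^{-j}=4Q/3$. ∎

### A.4 Proof of Theorem 1

Extend $(W_t)$ to an infinite independent sequence, and let $\sigma$ be the $\lceil2Q\rceil$-th lucky round. Then $\mathbb E\sigma\le3Q(8/\rho)^d$.

Work on $\mathcal E$, and let $\sigma<t\le n$. By Lemma 3, at least $2Q/3$ rounds $i<t$ have $\Delta_i<4\varepsilon$. If $J(\theta_t)\le J_\star-5\varepsilon$, then each of these rounds has
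$$e_i(\theta_t)\le J(\theta_t)-J_\star+\Delta_i<-\varepsilon .$$
This contradicts (3), because $2Q\varepsilon^2/3>3L^2\beta$. So $J(\theta_t)>J_\star-5\varepsilon$.

By (2), every round after $\sigma$ with $\Delta_t\ge6\varepsilon$ therefore has $e_t(\theta_t)\ge\varepsilon$. Cover $\Theta$ by at most $(3/\rho)^d$ balls of radius $\rho$ centred in $\Theta$. Lemma 2 with $\eta=\varepsilon$ allows at most $4Q$ such rounds per ball. The complement of $\mathcal E$ contributes at most one round in expectation, so
$$\mathbb E|\{t\le n:\Delta_t\ge6\varepsilon\}|\le1+7Q(8/\rho)^d\le1+\beta(64K/\varepsilon)^{2+d/s}.$$
Replacing $\varepsilon$ by $\varepsilon/6$ proves the first claim.

For the second, let $\varepsilon_0=384K(\beta/n)^{s/(d+2s)}$. Integrating the first claim,
$$\mathbb ER(n)\le1+\int_0^\infty n\min\{1,(\varepsilon_0/\varepsilon)^{2+d/s}\}\,d\varepsilon\le1+2n\varepsilon_0 .\qquad∎$$

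## B PROOF OF THE MINIMAX LOWER BOUND

Let $\Theta=B_2^d$ and $\rho=\frac14n^{-1/(d+2s)}$. Let $\mathcal X$ be a maximal $2\rho$-separated subset of $\Theta$. Its size $A$ is at least $(2\rho)^{-d}\ge2$. Rewards have standard Gaussian noise and means
$$f_x(\theta)=\rho^s\,b((\theta-x)/\rho),\qquad b(z)=(1-\|z\|^2)_+^2 .$$
The gradient of $b$ is bounded by $2$ and is $8$-Lipschitz. Its first-order Taylor remainder at distance $y$ is thus at most $4\min\{y,y^2\}\le4y^s$. This gives Assumption 1(1). The other two conditions hold with absolute constants because the means are bounded and Lipschitz.

When $\theta_\star=x$, arm $x$ has mean $\rho^s$ and the other arms have mean zero. We apply the usual change of measure (Lattimore and Szepesvári, 2020, Chapter 15). Let $T_x$ be the number of plays of $x$, and let $\mathbb E_0$ refer to the bandit with all means zero. Choose $x$ with $\mathbb E_0T_x\le n/A$. By Pinsker's inequality, under $\theta_\star=x$,
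$$\mathbb ET_x\le\frac nA+\frac{n\rho^s}2\sqrt{\frac nA}\le\frac n2+\frac n8 .$$
The expected regret is at least $\frac38n\rho^s\ge\frac3{128}n^{(d+s)/(d+2s)}$. ∎

## C PROOF OF PROPOSITION 1

In each example arm 1 is optimal, and we show that with positive probability it is never played. All noise is standard Gaussian.

**Thompson sampling.** Let $\theta=(v,w)\in[-\frac12,\frac12]\times[-\frac12,\frac12]^3$ and $\theta_\star=(\frac12,0)$. Arm 0 has mean reward $3/4$ and yields a noisy observation of $v_+^2w$. Arm 1 has mean reward $v+\frac12$ and yields a noisy observation of that mean. It is chosen only if the sample has $v\ge1/4$.

Suppose the first $t\ge1$ plays are of arm 0, and let $U_t$ be the sum of their observations. Relative to its constant value on $\{v\le0\}$, the likelihood is
$$\exp\Big(\frac{\|U_t\|^2}{2t}-\frac t2\,\big\|v_+^2w-U_t/t\big\|^2\Big).$$
Raise this to the given power and integrate over $w$. The posterior probability $\pi_t$ of $\{v\ge1/4\}$ is then at most a constant times $t^{-3/2}e^{\|U_t\|^2/(2t)}$. By the law of the iterated logarithm, $\sum_t\pi_t<\infty$ almost surely. Each $\pi_t$, including the prior probability $\pi_0$, is less than one. Arm 1 is therefore never played with probability at least $\mathbb E\prod_t(1-\pi_t)>0$.

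**EVILL.** Let $\Theta=\{(v,w)\in\mathbb R^3\times\mathbb R^3:|v_i|\le\frac14,\ |w_i-v_i^2|\le\frac14\}$. Arm 0 has mean reward $1/2$ and yields a noisy observation of $(w_i-v_i^2)_{i\le3}$. Arm 1 has mean reward $b(v)$, which it observes with noise. Here $b$ is smooth, takes values in $[0,1]$, vanishes outside $(\frac1{10},\frac15)^3$, and equals one at the true parameter.

Suppose the first $t$ plays are of arm 0. The objective then separates over $i$, so we drop this index and write $u=w-v^2$. The likelihood depends only on $u$. The regulariser equals $\frac\lambda2(u^2+(1+2u)v^2+v^4)$, so the unperturbed minimiser has $v=0$. The perturbation therefore has independent components
$$W_v\sim\mathcal N(0,a^2\lambda),\qquad W_w\sim\mathcal N(0,a^2(\lambda+t)).$$

If the perturbed minimiser has $v\in(\frac1{10},\frac15)$, then stationarity in $v$ at fixed $u$ gives $\lambda v(1+2w)=W_v+2vW_w$. This forces $|W_w|\le\lambda+5|W_v|$, an event whose probability satisfies $\pi_t<1$ and $\pi_t=O(t^{-1/2})$. Playing arm 1 requires this event in all three independent coordinates. So arm 1 is never played with probability at least $\prod_t(1-\pi_t^3)>0$. ∎

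## D FORMAL STATEMENT AND PROOF OF THEOREM 3

Set $\lambda=1$ and
$$\delta=\frac1{20n},\quad\iota=\log\frac1\delta,\quad\gamma=S+12\sqrt{d\iota},\quad a=\gamma\sqrt{2\iota},\quad r=5\sqrt{d+\iota},\quad R=ar .$$
Assume that the first $\tau$ arms are deterministic and satisfy
$$M\|\Phi_xH_\tau^{-1/2}\|\le1/(ar^3)\quad\text{for all }x. \tag{5}$$
This is vacuous when $M=0$. If $\|\Phi_x\|\le1$ and $I(u_x)\succeq I_k/\kappa$ for all $x$, the greedy warm-up of Janz et al. (2024, Appendix B) achieves it with $\tau$ polynomial in $d,S,M,\kappa$ and $\iota$. We prove that
$$\mathbb ER(n)\le\tau+1+CL\iota\Big(R\sqrt{d\iota n}+R^2n\,(d\iota/n)^{1/p}\Big). \tag{6}$$
Theorem 3 follows, since $R=\tilde O(d)$ when $S\le\sqrt d$.

### D.1 The law of the perturbed minimiser

**Lemma 4.** With probability at least $1-\delta$, we have $\|\nabla\mathcal L_t(\theta_\star)\|_{H_t^{-1}}\le\gamma$ for all $\tau\le t\le n$.

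*Proof.* Let $U_t=-\nabla\ell_t(\theta_\star)$ and $b=\sqrt{2d\iota}$. Take a $b/(2\sqrt{1+n})$-net of $bB_2^d$ with at most $(1+4\sqrt{1+n})^d\le e^{d\iota}$ points. Apply Ville's inequality to the likelihood ratios. With probability at least $1-\delta$, we have $\ell_t(\theta_\star)-\ell_t(\theta_\star+\xi)\le b^2$ for all $t$ and all net points $\xi$.

Fix $t\ge\tau$, and let $\xi_0$ maximise $\xi^\top U_t$ subject to $\|\xi\|_{H_t}\le b$. Since $I_d\preceq H_t\preceq(1+n)I_d$, some net point $\xi$ has $\|\xi-\xi_0\|_{H_t}\le b/2$. By (5), $M\|\Phi_x\xi\|\le1$ for all $x$. Assumption 2(2) then gives
$$\tfrac b2\|U_t\|_{H_t^{-1}}\le\xi^\top U_t\le b^2+\tfrac e2\|\xi\|_{H_t}^2\le4.1\,b^2 .$$
Thus $\|U_t\|_{H_t^{-1}}\le12\sqrt{d\iota}$. Finally, $\nabla\mathcal L_t(\theta_\star)=\theta_\star-U_t$. ∎

Now fix $t>\tau$, and condition on a past for which the bound of Lemma 4 holds at time $t-1$. Write $H=H_{t-1}$, $\theta(z)=\theta_\star+aH^{-1/2}z$ and $\mathcal B=rB_2^d$. Define $Z$ by $\theta_t=\theta(Z)$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^d$.

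**Lemma 5.** We have $\mathbb P(Z\notin\mathcal B)\le\delta$. Moreover, $\nu(E)\le e^5\,\mathbb P(Z\in E)+\delta$ for every Borel set $E\subset\mathcal B$.

*Proof.* Let $G$ be the gradient of the strongly convex function $a^{-2}\mathcal L_{t-1}(\theta(z))$, and let $\zeta=G(0)$. Then $\|\zeta\|\le(2\iota)^{-1/2}\le1/2$. Put $\eta=r^{-2}$, and note that $r\ge10$. By (5) and Assumption 2(2), on $\mathcal B$,
$$e^{-\eta}I_d\preceq\dot G(z)\preceq e^\eta I_d,\qquad\|G(z)-z-\zeta\|\le2/r .$$

If $\|\omega\|\le r/2$, then $z^\top(G(z)-\omega)>0$ on the boundary of $\mathcal B$. The minimiser of $a^{-2}\mathcal L_{t-1}(\theta(z))-\omega^\top z$ therefore lies in the interior of $\mathcal B$. Taking $\omega=0$ shows that the unperturbed minimiser $\hat z$ lies there.

Hence $Z$ is the minimiser corresponding to $\omega=a^{-1}H^{-1/2}W_t\sim\mathcal N(0,\Sigma)$, where $\Sigma=\dot G(\hat z)$. By Gaussian concentration, $\|\omega\|\le e^{\eta/2}(\sqrt d+\sqrt{2\iota})\le r/2$ with probability at least $1-\delta$. This proves the first claim.

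In the interior of $\mathcal B$, we have $Z=z$ exactly when $\omega=G(z)$. So the density of $Z$ there is
$$(2\pi)^{-d/2}(\det\Sigma)^{-1/2}\det\dot G(z)\,\exp\big(-\tfrac12\|G(z)\|^2_{\Sigma^{-1}}\big).$$
The determinants contribute a factor of at least $e^{-3d\eta/2}\ge e^{-0.06}$. If $\zeta^\top z\le1$, then $\|G(z)\|^2\le\|z\|^2+7$, and so
$$\|G(z)\|^2_{\Sigma^{-1}}\le(1+2\eta)(\|z\|^2+7)\le\|z\|^2+9.2 .$$
At such points the density of $Z$ is at least $e^{-5}$ times that of $\nu$. Finally, $\nu(\zeta^\top z>1)\le e^{-\iota}=\delta$. ∎

### D.2 A Sobolev inequality on spheres

The next lemma is a one-sided Morrey–Sobolev inequality, with a pointwise hypothesis in the style of Hajłasz (1996). Let $\varsigma$ be the uniform probability measure on the unit sphere $\mathbb S^q\subset\mathbb R^{q+1}$.

**Lemma 6.** Let $F$ and $g$ be bounded measurable functions on $\mathbb S^q$, with $0\le g\le\bar g$. Suppose that each $y$ has a vector $v_y$, with $\|v_y\|\le g(y)$, such that
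$$F(y')\ge F(y)+v_y^\top(y'-y)-g(y)\|y'-y\|^s\quad\text{for all }y'\in\mathbb S^q .$$
Then, for every integer $N\ge1$,
$$\sup F\le\int F\,d\varsigma+80N\|g\|_{L^p(\varsigma)}+20\cdot2^{-N}\bar g .$$

*Proof.* Fix any point $y_{N+1}$. For $j=N,\dots,0$, draw $y_j$ uniformly from the cap of geodesic radius $\pi2^{-j}$ around $y_{j+1}$. Then $y_0$ has law $\varsigma$.

For $\alpha\in[0,1]$ and $w\in[0,\pi]$, we have $\sin(\alpha w)\ge\alpha\sin w$. A cap of radius $\alpha\pi$ therefore has measure at least $\alpha^q$. So for $j\le N$, the density of $y_j$ is at most $2^{jq}$, and
$$\mathbb Eg(y_j)\le2^{jq/p}\|g\|_p\le2^{js}\|g\|_p .$$

By symmetry, the mean of $y_j-y_{j+1}$ given $y_{j+1}$ is parallel to $y_{j+1}$. Its length is $\frac12\mathbb E\|y_j-y_{j+1}\|^2$. This is at most $(\pi2^{-j})^s$, because $w^2/2\le w^s$ on $[0,2]$. The hypothesis now gives
$$\mathbb EF(y_{j+1})\le\mathbb EF(y_j)+2(\pi2^{-j})^s\,\mathbb Eg(y_{j+1}).$$
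The last term is at most $2(2\pi)^2\|g\|_p$ for $j<N$, and at most $2\pi^22^{-N}\bar g$ for $j=N$. Summing over $j$ proves the lemma. ∎

### D.3 The regret of one round

Keep the conditioning of Lemma 5. For $z\in\mathcal B$, let $x=x(\theta(z))$ and define
$$w(z)=\|H^{-1/2}F_xH^{-1/2}\|^{1/2}\le1,\qquad g(z)=L\big(Rw(z)+R^2w(z)^2\big)\le\bar g:=2LR^2 .$$
Set $g=0$ outside $\mathcal B$. By (5) and Assumption 2(3), there is a vector $v_z$ with $\|v_z\|\le g(z)$ such that, for all $z'\in\mathcal B$,
$$J(\theta(z'))\ge f_x(\theta(z'))\ge J(\theta(z))+v_z^\top\frac{z'-z}r-g(z)\Big\|\frac{z'-z}r\Big\|^s. \tag{7}$$

As in Abeille and Lazaric (2017), we compare with the worst parameter in the sampling region. Let $F(z)=J(\theta(z))-\inf_{z'\in\mathcal B}J(\theta(z'))$. By (7), $0\le F\le6g$ on $\mathcal B$. Taking $z'=0$ in (7) gives
$$\Delta_t\le F(0)+2g(Z)\quad\text{on }\{Z\in\mathcal B\}.$$

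It remains to bound $F(0)$. Let $A$ be any $d\times(q+1)$ matrix with $\|A\|\le r$. Since the concave rank is at most $q$, some unit vector $y$ has $F(Ay)\ge F(0)$. By (7), the functions $F(A\,\cdot)$ and $g(A\,\cdot)$ satisfy the hypothesis of Lemma 6. Taking $N=\lceil\log_2(1/\delta)\rceil$ and using $F\le6g$,
$$F(0)\le C\iota\,\|g(A\,\cdot)\|_{L^p(\varsigma)}+20\delta\bar g .$$

Now give $A$ independent standard Gaussian entries. We have $\mathbb E\|A\|\le\sqrt d+\sqrt{q+1}\le r/2$ (Davidson and Szarek, 2001, Theorem II.13), so $\mathbb P(\|A\|\le r)\ge1/2$. For each unit vector $y$, the point $Ay$ has law $\nu$. Average the last display conditionally on $\|A\|\le r$. By Jensen's inequality, Fubini's theorem and Lemma 5,
$$F(0)\le C\iota\Big(2\int g^p\,d\nu\Big)^{1/p}+20\delta\bar g\le C\iota\Big((\mathbb Eg(Z)^p)^{1/p}+\delta^{1/p}\bar g\Big).$$
Writing $\mathbb E_{t-1}$ for the conditional expectation, we conclude that
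$$\mathbb E_{t-1}\Delta_t\le\delta+C\iota\Big((\mathbb E_{t-1}g(Z)^p)^{1/p}+\delta^{1/p}\bar g\Big). \tag{8}$$

### D.4 Summing over rounds

Let $w_t^2=\|H_{t-1}^{-1/2}F_{X_t}H_{t-1}^{-1/2}\|\le1$, so that $g(Z)\le L(Rw_t+R^2w_t^2)$. Since $\det H_t\ge(1+w_t^2)\det H_{t-1}$, we have $\sum_tw_t^2\le2d\iota$.

Let $\|\cdot\|_p$ refer to the joint law of the history and a uniformly chosen round. As $w_t\le1$,
$$\|w^2\|_p\le(2d\iota/n)^{1/p},\qquad\|w\|_p\le(2d\iota/n)^{1/2}+(2d\iota/n)^{1/p}.$$
Sum (8) over $t>\tau$ and apply Jensen's inequality. The terms involving $g(Z)$ total at most $C\iota Ln\,(R\|w\|_p+R^2\|w^2\|_p)$. The failure event of Lemma 4 costs at most $n\delta$, and $\delta\le d\iota/n$. This proves (6). ∎

## E PROOFS OF THEOREM 4 AND COROLLARY 1

**Proof of Theorem 4.** Let $\rho=(4n)^{-1/q}$. By the intermediate value theorem, there is a point $u_1$ with $\mu(u_1)=\mu(u_0)-c\rho^s$. Draw $v$ uniformly from $B_2^q$, and set
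$$\theta_\star=(v,0),\qquad\phi_0(\theta)=u_1,\qquad\phi_1(\theta)=u_0+U(\theta_{1:q}-v).$$
Arm 0 has gap $c\rho^s$. The planner returns it whenever $\|\theta\|\le B$ and $\|\theta_{1:q}-v\|>\rho$.

Consider a reference run in which the planner always returns arm 0. Its calls are independent of $v$. Some call has $\|\theta_{1:q}-v\|\le\rho$ with probability at most $n\rho^q=1/4$. Some call has norm greater than $B$ with probability at most $1/4$. Otherwise, the real run with the same randomness coincides with the reference run, and its regret is $nc\rho^s$. Averaging over $v$ yields the required instance. ∎

**Proof of Corollary 1.** Assumption 2 holds with $M=0$ and $s=2$. For the upper bound, it suffices to show that the concave rank $j$ of $\mu$ at any point is at most $q$.

Suppose $j\ge1$. Let $\mathcal O$ be the nonempty open set of pairs $(u,A)\in\mathbb R^k\times\mathbb R^{k\times j}$ with $\mu(u+Ay)<\mu(u)$ for all unit $y$. The map $\Xi(u,A,y)=A^\top\dot\mu(u+Ay)$ is a submersion on $\mathcal O\times\mathbb R^j$, as the following two cases show.

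- If $\dot\mu(u+Ay)\neq0$, varying $(u,A)$ in the direction $(-Ey,E)$ gives the derivative $E^\top\dot\mu$, which can be any vector.
- If $\dot\mu(u+Ay)=0$, the derivative in $u$ is $A^\top\ddot\mu$. This is onto, because $A$ is injective and $\mu$ is Morse.

By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2, §3), zero is a regular value of $\Xi(u,A,\cdot)$ for almost every $(u,A)\in\mathcal O$. For such a pair, $y\mapsto\mu(u+Ay)$ attains its maximum over the unit ball at an interior point. There $A^\top\dot\mu=0$, and $A^\top\ddot\mu A$ is negative semidefinite and nonsingular. Hence $j\le q$.

For the lower bound, suppose $q\ge1$. By Taylor's theorem, there are $u_0$, an isometry $U_0:\mathbb R^q\to\mathbb R^k$ and $c_0,r_0\in(0,1]$ such that
$$\mu(u_0+U_0v)\le\mu(u_0)-c_0\|v\|^2\quad\text{for }\|v\|\le r_0 .$$
In the reference run, EVILL draws $\theta_t\sim\mathcal N(0,a^2I_d)$, so it is $R$-bounded. Apply Theorem 4 with $B=R$, $U=r_0U_0/(R+1)$ and $c=c_0r_0^2/(R+1)^2$. This gives regret $\tilde\Omega(n^{1-2/q})$.

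Finally, a Morse function has a point $u_1$ and a unit vector $v$ with $\dot\mu(u_1)^\top v>0$. Take $\phi_0=u_1$, $\phi_1(\theta)=u_1+\theta_1v$ and $\theta_\star=(\pm n^{-1/2},0,\dots,0)$. For large $n$, these two instances have different optimal arms and gaps of order $n^{-1/2}$. The relative entropy between their histories is at most $2$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) then gives regret $\Omega(\sqrt n)$ on one of them. ∎
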